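# A Short Proof of the Majority Prune for Clustering Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consensus of a clustering ensemble is often defined as a median partition. Vega-Pons and Avesani showed that, for the dissimilarities they call *m-atomic*, every median is coarser than the majority rule partition, and that the *lattice metric* is m-atomic. This note proves each statement with one displayed line. The first is an average over the ensemble. The second is an exact formula for the change of the lattice metric when two clusters are merged, which needs neither a case analysis nor the triangle inequality. The same formula also gives a stronger prune.

**Keywords:** Clustering ensemble, median partition, partition lattice, majority rule, lattice metric.

## 1 Introduction

A clustering ensemble method summarizes several clusterings of the same data by a single one. Let $X$ be a finite set, $\mathbb P_X$ the set of its partitions, and $\mathbb P=(P_1,\dots,P_m)$ an ensemble of $m\ge1$ partitions, with repetitions allowed. Given a dissimilarity $d:\mathbb P_X\times\mathbb P_X\to\mathbb R$, a *median partition* is a minimizer over $\mathbb P_X$ of

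$$SoD(P)=\sum_{i=1}^m d(P,P_i).$$

Since $\mathbb P_X$ is very large, it is useful to know in advance which objects every median keeps together.

The main theorem of Vega-Pons and Avesani [1, Proposition 4, Corollary 2 and Proposition 5] provides such information (see also the journal paper [2]). Its terms are defined in Sections 2 and 3.

**Theorem.** *(a) If $d$ is m-atomic, every median is coarser than the majority rule partition $m(\mathbb P)$. Restricting the search to the partitions coarser than $m(\mathbb P)$ leaves the set of solutions unchanged.*

*(b) The lattice metric is m-atomic, with constant $c=1$.*

For the lattice metric, the prune itself is older. Leclerc [3] proved that, in a finite upper semimodular lattice with the path metric of its covering graph, every median lies above the majority element. Powers [4] extended this to semimodular posets. Both results are quoted here from the survey in [5].

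The idea of testing a median against a coarser partition comes from this earlier work. The simplification offered here is to compute the effect of a merge exactly, through the indicator that two objects share a cluster, instead of estimating it case by case.

Section 2 introduces this indicator. Section 3.1 contains the whole proof, and Section 3.2 treats other quota rules. Section 4 compares the proof with earlier ones, explains the quantifiers in the definition of m-atomicity, and gives the stronger prune. Section 5 concludes.

## 2 Partition Lattice

Write $|P|$ for the number of clusters of $P$. Write $P\preceq Q$, and call $Q$ *coarser* than $P$, if each cluster of $P$ lies in a cluster of $Q$. The *join* $P\vee Q$ is the finest partition coarser than both. For $x\ne y$, the *atom* $P_{xy}$ is the partition whose only non-singleton cluster is $\{x,y\}$.

Let $a_{xy}(R)$ be $1$ if $x$ and $y$ share a cluster of $R$, and $0$ if $R$ separates them. Coarsening $R$ cannot decrease $a_{xy}(R)$. The partition $R\vee P_{xy}$ arises from $R$ by uniting the cluster of $x$ with the cluster of $y$, so

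$$|R\vee P_{xy}|-|R|=a_{xy}(R)-1. \tag{1}$$

The frequency of a pair in the ensemble and the *majority rule* partition are

$$\gamma(xy,\mathbb P)=\frac1m\sum_{i=1}^m a_{xy}(P_i),\qquad m(\mathbb P)=\bigvee\{P_{xy}:\gamma(xy,\mathbb P)>\tfrac12\},$$

where the empty join is the partition into singletons.

## 3 Methods

The reduced search space is $\mathbb M_X=\{P\in\mathbb P_X: m(\mathbb P)\preceq P\}$.

### 3.1 Prune of the search space based on the Majority Rule

**Definition 1** ([1])**.** *A dissimilarity $d$ is* m-atomic *if, whenever a partition $P$ separates $x$ and $y$, there is $c>0$ such that*

$$d(P\vee P_{xy},Q)-d(P,Q)\le c\,\bigl(1-2a_{xy}(Q)\bigr)\quad\text{for all }Q\in\mathbb P_X. \tag{2}$$

The right-hand side is $-c$ if $P_{xy}\preceq Q$ and $+c$ otherwise. These are conditions (i) and (ii) of [1, Definition 3]. The constant may depend on $P,x,y$, but not on $Q$ (see Section 4.2).

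**Proposition 1.** *If $d$ is m-atomic, every median $P$ satisfies $m(\mathbb P)\preceq P$.*

*Proof.* Let $P$ separate $x$ and $y$. By the minimality of $P$, and by averaging (2) over $Q=P_1,\dots,P_m$,

$$0\le\frac{SoD(P\vee P_{xy})-SoD(P)}{m}\le c\,\bigl(1-2\gamma(xy,\mathbb P)\bigr).$$

Thus $P$ separates only pairs of frequency at most $\frac12$. It is therefore coarser than every atom of frequency above $\frac12$, and hence than their join. □

**Corollary 1.** *If $d$ is m-atomic, $SoD$ has the same minimizers on $\mathbb M_X$ as on $\mathbb P_X$.*

*Proof.* Medians exist because $\mathbb P_X$ is finite, and they all lie in $\mathbb M_X$. So the two minimum values agree and are attained at the same partitions. □

**Definition 2.** *The* lattice metric *is $\delta(P,Q)=|P|+|Q|-2|P\vee Q|$.*

**Proposition 2.** *The lattice metric is m-atomic with $c=1$.*

*Proof.* Let $P$ separate $x$ and $y$. Applying (1) to $R=P$ and to $R=P\vee Q$ gives

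$$\delta(P\vee P_{xy},Q)-\delta(P,Q)=-1-2\bigl(a_{xy}(P\vee Q)-1\bigr)=1-2a_{xy}(P\vee Q). \tag{3}$$

This is at most $1-2a_{xy}(Q)$, because $Q\preceq P\vee Q$. □

The theorem is now proved. Nothing below is needed for it.

### 3.2 Prunes based on the Unanimity Rule and other Quota Rules

The proof of Proposition 1 uses minimality only through the fact that the left-hand side of (2) has a nonnegative average when $P$ is a median.

In [1], $d$ is called *u-atomic* if this left-hand side is negative whenever $P$ separates $x,y$ and $a_{xy}(Q)=1$. A median then cannot separate a pair of frequency $1$. This is the unanimity prune of [1].

Likewise, let $0<q<1$ and replace the right-hand side of (2) by $c\,(q-a_{xy}(Q))$. The average becomes $0\le c\,(q-\gamma(xy,\mathbb P))$, so every median keeps together all pairs of frequency above $q$. This is a sufficient condition for the intermediate prunes proposed at the end of [1]. It is met by

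$$\delta_q(P,Q)=(1-q)|P|+q|Q|-|P\vee Q|,$$

whose change under the merge is $q-a_{xy}(P\vee Q)$, by (1). Here $\delta=2\delta_{1/2}$, while for other values of $q$ the dissimilarity is not symmetric.

## 4 Discussion

### 4.1 Comparison with earlier proofs

The proof in [1] is already elementary. For part (a), it splits the ensemble into two groups, compares their sizes, and concludes by contradiction in a second proposition. Proposition 1 is that count written as one average, and no new idea is claimed for it.

The main saving is in part (b). The proof in [1] takes two atoms, one below $Q$ and one not. It reduces a separate inequality for each, identifies a worst case within the second, and reconciles the resulting constraints $c\le1$ and $c\ge1$. Identity (3) replaces all of these steps.

The route through semimodular lattices also treats two cases. If $P_{xy}\preceq Q$, then $P\vee P_{xy}$ lies on a shortest path from $P$ to $Q$. Otherwise one applies the triangle inequality. (The proof of [5, Theorem 4.1(i)] follows this pattern.) One must first know that the formula in Definition 2 is the path metric of the covering graph, which is derived from semimodularity. That route covers more lattices. For partitions, Section 3.1 dispenses with both the preliminary result and the two cases. It never uses that $\delta$ is a metric, and all it retains of semimodularity is the count (1).

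This comparison is with the arguments in [1] and [5]. The texts of [2–4] were not consulted.

### 4.2 Analysis of the constant $c$

Definition 3 of [1] introduces $c$ after both partitions, so its wording could allow $c$ to depend on $Q$. The proof of Proposition 3 in [1] uses a common $c$ for the whole ensemble, and Definition 1 follows that proof. Under the looser reading, part (a) is false.

*Example 1.* Let $X=\{1,2,3\}$. Its partitions are the finest one $\bot$, three atoms, and the coarsest one $\top$. Let $d$ be symmetric and zero on the diagonal. Give it the value $1$ between $\bot$ and an atom, $4$ between an atom and $\top$, and $5$ on all other pairs of distinct partitions.

If $P$ separates $x,y$ and $P_{xy}\preceq Q$, the merge changes $d(P,Q)$ from $1$ to $0$, from $5$ to $4$, or from $4$ to $0$. So (2) holds with $c=1$ for these $Q$, and it holds with $c=5$ for the others. Yet the ensemble $(P_{12},P_{13},\top)$ has $\mathbb M_X=\{\top\}$, while $SoD(\bot)=7<8=SoD(\top)$.

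### 4.3 A stronger prune for the lattice metric

Identity (3) involves $P\vee Q$ rather than $Q$, and this allows the prune to be repeated.

**Proposition 3.** *Let $P$ be a median for $\delta$, and let $R\preceq P$. Then $m(R\vee P_1,\dots,R\vee P_m)\preceq P$.*

*Proof.* Let $P$ separate $x$ and $y$. The right-hand side of (3) is at most $1-2a_{xy}(R\vee Q)$. Averaging as in Proposition 1 shows that $x,y$ share a cluster in at most half of the partitions $R\vee P_i$. □

Starting from $R=m(\mathbb P)$, one may therefore replace $R$ by $m(R\vee P_1,\dots,R\vee P_m)$ until it stops changing, without losing any median.

*Example 2.* Take the ensemble of [1, Example 1], with bars separating clusters:

$$12|34|56,\quad 124|356,\quad 123|456,\quad 134|256,\quad 13|24|56.$$

Its majority rule partition is $R=123|4|56$, which leaves five candidates. The joins $R\vee P_i$ are

$$1234|56,\quad 123456,\quad 123|456,\quad 123456,\quad 1234|56.$$

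Their majority rule partition is $123456$, which is therefore the unique median for $\delta$.

## 5 Conclusions

The majority prune for m-atomic dissimilarities follows by averaging their defining inequality. The lattice metric satisfies that inequality because merging the two clusters of $P$ containing $x$ and $y$ changes $\delta(P,Q)$ by exactly $1-2a_{xy}(P\vee Q)$. These two observations prove the main theorem of [1] in full, directly from the definitions.
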